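\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lin}{\mathrm{L}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\PU}{\mathrm{PU}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Iin}{I_{\mathrm{in}}}
\newcommand{\Iout}{I_{\mathrm{out}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\density}[1]{\ketbra{#1}{#1}}

\begin{document}

\title{\bf Black-Box Circuits for the Normal Form of\\
Invertible Quantum Operations}
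\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a constructive version of the Nayak--Sen theorem. That
theorem says that a quantum operation~$E$ from dimension~$p$ to
dimension~$q$ with a CPTP inverse~$D$ consists of a unitary~$U$ acting
on the input and an ancilla of dimension~$\lfloor q/p\rfloor$. Suppose
that unitary circuits for~$E$ and~$D$ may be called, forwards and
backwards, as controlled black boxes. For every ancilla dimension~$r$
between~$\lfloor q/p\rfloor$ and~$q$, we give a randomized circuit
with~$O(\sqrt{q/r})$ calls that implements such a~$U$ on the relevant
inputs and restores its work space, up to any fixed positive mean
error. For the smallest ancilla this is~$O(\sqrt p)$ calls, however
large~$q$ is. We prove a matching lower bound in the same model.
When~$p$ is a prime power dividing~$q$, zero error is possible only
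for~$r=q$, and then two calls suffice.

For encryption of~$n$ qubits with perfect decryption, it follows that a
black-box conversion to this form with constant error costs on the
order of~$2^{(n-s)/2}$ calls if the ciphertext may be padded
with~$s\le n$ qubits. The lower bound holds even for perfectly secret
schemes with~$2n$ bits of key.
\end{abstract}

\section{Introduction}
\label{sec-intro}

A quantum operation is a completely positive trace preserving (CPTP)
map. An operation~$E$ from $p$-dimensional to $q$-dimensional states is
\emph{invertible} if some quantum operation~$D$ satisfies
$DE(\rho)=\rho$ for all states~$\rho$. Nayak and
Sen~\cite[Theorem~2.1]{NS} showed that every such~$E$ has the
\emph{normal form}
\begin{equation}
\label{eqn-form}
E(\rho)\;=\;U(\rho\otimes\omega)U^\dagger ,
\end{equation}
with~$U$ unitary and~$\omega$ a state of dimension~$\lfloor q/p\rfloor$.
On encoded states, $D$ undoes~$U$ and discards~$\omega$. Their proof
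extracts~$U$ from the Kraus operators of~$E$, by way of the
error-correction conditions~\cite{KL}. These matrices are exponentially
large in the number of qubits. So even if~$E$ and~$D$ have small
circuits, the theorem does not provide a small circuit for~$U$.

We strengthen the theorem by supplying a circuit. The circuit uses
unitary implementations of~$E$ and~$D$ as black boxes, and depends on a
random seed. Each seed determines a pair~$(U,\omega)$ for which
Equation~(\ref{eqn-form}) holds exactly, with the ancilla dimension of
Nayak and Sen. With~$O(\sqrt p)$ calls, the circuit implements~$U$
coherently on inputs whose ancilla is in the state~$\omega$, with mean
error below any fixed positive constant. The cost is independent
of~$q$ and of the spectrum of~$\omega$. More generally, an ancilla of
dimension~$r$, for $\lfloor q/p\rfloor\le r\le q$,
costs~$O(\sqrt{q/r})$ calls (Theorem~\ref{thm-main}).

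Theorem~\ref{thm-lower} shows that, for constant error, this trade-off
is optimal among black-box circuits that restore their work space. At
the smallest ancilla dimension, and for~$q\ge2p$ and small constant
error, the lower bound holds even if the work space is not restored.
Some error is also unavoidable: if~$p$ is a prime power dividing~$q$
and~$r<q$, then no finite number of calls gives an exact
implementation. Our upper bound is polynomial in the reciprocal of the
error, and we do not claim that this dependence is optimal.

The normal form has been rederived and extended several times.
Puzzuoli and Watrous~\cite{PW} obtain it from preservation of
entanglement, B\'eny and Oreshkov~\cite{BO} treat approximately
correctable channels, and Verdon~\cite{Ver} allows the inverse to use
entanglement. Li, Li, Yang and Luo~\cite{LLYL} collect twenty-one
equivalent conditions for invertibility. These are structural results,
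whereas our concern is the cost of~$U$. Algorithms for recovery
maps~\cite{GLMQW,Price} address another task, that of constructing an
inverse from~$E$. Here the inverse is given.

The closest earlier work that we know of is in cryptography. Alagic,
Gagliardoni and Majenz~\cite{AGM} use the normal form of an encryption
map in their security definitions. They need it to be efficient, and
impose this as a separate assumption on the scheme (their
Condition~1). In Section~\ref{sec-encryption} we determine when a
black-box argument can supply the unitary in this assumption, with
inverse polynomial error. Their condition also concerns the
eigenvectors of the ancilla, which we do not address.

Several ideas in the proofs come from elsewhere. The two-call circuit
for~$r=q$ decodes coherently, replaces the message, and undoes the
decoding. This is the idea behind the impossibility of signing quantum
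states, due to Barnum \emph{et al.}~\cite{BCGST}. To shrink the ancilla
we combine a random unitary with amplitude amplification, as in the
decoder of Yoshida and Kitaev~\cite{YK}, using the singular value
transformation of Gily\'en \emph{et al.}~\cite{GSLW}. The complexity of
compressing a general state is studied by Bostanci \emph{et
al.}~\cite{BEMPQY}. Our lower bound is an infinitesimal hybrid argument
(cf.~\cite{BBBV}) combined with the Poincar\'e inequality on the
unitary group. Topological obstructions to exact computation with
unitary oracles were used by Gavorov\'a, Seidel and Touati~\cite{GST}.

\section{Circuits for invertible quantum operations}
\label{sec-circuits}

We fix the model and then state the main theorem. We
write~$\Lin(\C^p)$ for the operators on~$\C^p$, $\|\cdot\|$ for the
norm of a vector, and~$\|\cdot\|_2$ for the Hilbert--Schmidt norm.
Constants in~$O(\cdot)$ are absolute.

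A \emph{normal form with ancilla dimension~$r$}
for~$E:\Lin(\C^p)\to\Lin(\C^q)$ is a pair~$(U,\omega)$ satisfying
Equation~(\ref{eqn-form}), where~$\omega$ is a state on~$\C^r$ and
$U:\C^p\otimes\C^r\to\C^q$ is a partial isometry with initial space
$\C^p\otimes\supp\omega$. From this space, $U$ extends to a unitary in
dimension~$\max\{q,pr\}$. For~$r=\lfloor q/p\rfloor$ the extension is a
unitary on~$\C^q$, as in Ref.~\cite{NS}.

The black boxes are unitaries~$V_E$ and~$V_D$. They implement~$E$
and~$D$ when a work register is set to~$\ket0$ and part of the output
is traced out. A \emph{call} applies one of them or its inverse,
possibly controlled by a qubit. A \emph{circuit} is a product~$\cC$ of
calls and fixed unitaries on a finite-dimensional space~$\cW$. It comes
with fixed isometries~$\Iin$ and~$\Iout$ from its input and output
spaces into~$\cW$, which describe the states with clean work space.
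Here a \emph{fixed} object may depend on the dimensions of all
registers, the desired accuracy, and a random seed, but not otherwise
on the black boxes. The \emph{block} of the circuit is the
contraction~$\Iout^\dagger\cC\Iin$.

The \emph{error} with which a circuit implements~$(U,\omega)$ is
\begin{equation}
\label{eqn-error}
\max_\psi\;\bigl\|\bigl((\cC\Iin-\Iout U)\otimes\I\bigr)\psi\bigr\|^2 .
\end{equation}
The maximum is over unit vectors~$\psi$ on~$\C^p\otimes\C^r$ and a
reference system whose reduced state on~$\C^r$ is~$\omega$. The
\emph{mean error} is the expectation over the seed, on
which~$(U,\omega)$ may depend. The reversed circuit
implements~$U^\dagger$ on the corresponding encoded states with the
same error. In particular, applying it to~$E(\density0)$
prepares~$\omega$ up to that error.

\begin{theorem}
\label{thm-main}
Let~$p\le q$, $\lfloor q/p\rfloor\le r\le q$ and~$0<\varepsilon\le1$.
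There is a randomized circuit making
\[
O\bigl(\sqrt{q/r}\;\varepsilon^{-4}\log(2/\varepsilon)\bigr)
\]
calls with the following property. Let~$E:\Lin(\C^p)\to\Lin(\C^q)$ be
any CPTP map with a CPTP inverse~$D$, and let~$V_E,V_D$ be any black
boxes for them. For each seed there is a normal form~$(U,\omega)$
for~$E$ with ancilla dimension~$r$, such that
$D(UXU^\dagger)=\Tr_{\C^r}X$ for all~$X$ supported on
$\C^p\otimes\supp\omega$, and the circuit implements these normal forms
with mean error at most~$\varepsilon$. Moreover:
\begin{enumerate}
\item[(a)] If~$r=q$, two calls to~$V_D$ give error zero, without a seed.
\item[(b)] If~$r\ge q/p$, then
$T=O(\sqrt{q/r}\,\varepsilon^{-2}\log^2(2/\varepsilon))$ calls, all
to~$V_D$, suffice.
\item[(c)] If~$p,q,r$ are powers of two and~$V_D$ acts on~$w$ qubits,
the fixed unitaries in~(b) can be taken to consist of
$\mathrm{poly}(T,w)$ one- and two-qubit gates.
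\end{enumerate}
\end{theorem}

The proof needs two tools. The first is singular value transformation
with an approximation to the sign function~\cite[Corollary~18,
Lemmas~19 and~25]{GSLW}.

\begin{lemma}[\cite{GSLW}]
\label{lem-svt}
Let~$0<t\le1$ and~$0<\delta<1/2$. There is an odd real polynomial~$h$
of degree~$\kappa=O(t^{-1/2}\log(1/\delta))$, with~$|h|\le1$
on~$[-1,1]$ and~$h\ge1-\delta$ on~$[\sqrt t,1]$, such that the
following holds. If the block of a circuit has singular value
decomposition~$\sum_js_j\ketbra{u_j}{v_j}$, then~$\kappa$ runs of the
circuit or its inverse yield a circuit with block
$\sum_jh(s_j)\ketbra{u_j}{v_j}$. The other operations
are~$O(\kappa)$ single-qubit gates, determined by~$h$, and~$O(\kappa)$
NOT gates controlled by~$\Iin\Iin^\dagger$ or~$\Iout\Iout^\dagger$.
\end{lemma}

The second tool controls the small singular values that arise when an
operator of rank about~$r$ is projected at random to exactly~$r$
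dimensions.

\begin{lemma}
\label{lem-random}
Let~$g$ be an operator on~$\C^q$ with orthonormal
eigenvectors~$\xi_j$ and eigenvalues~$g_j\in[0,1]$. Let
$1\le r\le b\le q$ be integers, let~$t>0$, and let
$\tau\ge tq+\sum_{j>b}g_j^2$. Put~$B=Rg$, where~$R$ consists of the
first~$r$ rows of a Haar-random unitary on~$\C^q$. Then for
every~$i\le b$ with~$g_i>0$,
\[
\Ex\,\bra{\xi_i}\,t(t+B^\dagger B)^{-1}\ket{\xi_i}
\;\le\;\frac1{g_i^2}\Bigl(t+\frac{b-r}{b}+3\sqrt{\tau/r}\Bigr).
\]
\end{lemma}

\begin{proof}
Work in the basis~$\{\xi_j\}$. We may take~$R=(ZZ^\dagger)^{-1/2}Z$,
where~$Z$ is an~$r\times q$ matrix of independent complex Gaussians of
mean zero and variance one. Minimizing a quadratic function, and then
substituting~$x=(ZZ^\dagger)^{1/2}z$, gives
\begin{align}
\bra{\xi_i}\,t(t+B^\dagger B)^{-1}\ket{\xi_i}
&=\min_x\;\bigl(\|\xi_i-B^\dagger x\|^2+t\|x\|^2\bigr)\nonumber\\
&=\min_z\;\bigl(\|\xi_i-gZ^\dagger z\|^2+t\|Z^\dagger z\|^2\bigr).
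\label{eqn-min}
\end{align}
Let~$A$ consist of the first~$b$ columns of~$Z$, let~$e_i$ be the $i$th
basis vector of~$\C^b$, and put~$z_0=(\tau+AA^\dagger)^{-1}Ae_i$. Then
$\|A^\dagger z_0\|\le1$, and
\[
\|e_i-A^\dagger z_0\|^2+\tau\|z_0\|^2
=\bra{e_i}\,\tau(\tau+A^\dagger A)^{-1}\ket{e_i}.
\]
Take~$z=z_0/g_i$ in Equation~(\ref{eqn-min}). The first~$b$ coordinates
contribute at most $g_i^{-2}(\|e_i-A^\dagger z_0\|^2+t)$. The other
columns of~$Z$ are independent of~$A$. Given~$A$, their expected
contribution is therefore
$g_i^{-2}\sum_{j>b}(g_j^2+t)\|z_0\|^2\le g_i^{-2}\tau\|z_0\|^2$.
Since the columns of~$A$ are exchangeable, the expectation in the lemma
is at most
\[
g_i^{-2}\Bigl(t+\frac1b\,\Ex\Tr\tau(\tau+A^\dagger A)^{-1}\Bigr).
\]

Let~$A_0$ consist of the first~$r$ columns of~$A$, and let
$\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues
of~$A_0^\dagger A_0$. The spectrum of~$A^\dagger A$ consists of~$b-r$
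zeros and the spectrum of~$AA^\dagger\ge A_0A_0^\dagger$. It thus
suffices to prove
\begin{equation}
\label{eqn-edge}
\Ex\sum_{j=1}^r\frac{\tau}{\tau+\lambda_j}\;\le\;3\sqrt{\tau r}.
\end{equation}

Delete~$c$ columns of~$A_0$, where~$1\le c<r$, and form the Gram matrix
of the rest. A diagonal entry of its inverse is the reciprocal of the
squared distance from one column to the span of the others. This
squared distance has the Gamma distribution with shape~$c+1$, so the
entry has mean~$1/c$. By eigenvalue interlacing,
$\Ex\sum_{j\le r-c}\lambda_j^{-1}\le r/c$. The last inequality also
holds for~$c\ge r$, when the sum is empty.

If~$\tau r\ge1$, take~$c=\lceil\sqrt{\tau r}\,\rceil$. The left side of
Equation~(\ref{eqn-edge}) is then at most
$c+\tau r/c\le3\sqrt{\tau r}$. If~$\tau r<1$, take~$c=1$, and use the
fact that~$r\lambda_r$ is exponentially distributed with mean
one~\cite{Edelman}. Since
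$\tau/(\tau+\lambda_r)\le\frac12\sqrt{\tau/\lambda_r}$, the left side
is at most~$\tau r+\frac12\sqrt{\pi\tau r}\le2\sqrt{\tau r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We first use the encoded state~$\sigma=E(\density0)$ as the ancilla.
We then build a test for its support~$\cK$, and use the test to
move~$\cK$ into~$\C^r$.

\medskip\noindent\emph{An ancilla of dimension~$q$.}
Let~$V:\C^q\to\C^p\otimes\cF$ be the isometry obtained from~$V_D$ by
setting its work register to~$\ket0$, so that
$D(X)=\Tr_{\cF}VXV^\dagger$. Let~$\{A_i\}$ be Kraus operators for~$E$.
As~$f$ runs over an orthonormal basis of~$\cF$, the operators
$(\I\otimes\bra f)VA_i$ are Kraus operators for the identity map. As in
Ref.~\cite{NS}, they must be scalars. Hence
$VA_i=\I\otimes\ket{\phi_i}$ for some~$\phi_i\in\cF$, and
\[
VE(\rho)V^\dagger=\rho\otimes\omega_0,
\qquad \omega_0=\sum_i\density{\phi_i}.
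\]
With~$\cS=\supp\omega_0$, the range of~$V$
contains~$\C^p\otimes\cS$. So the map
$J\phi=V^\dagger(\ket0\otimes\phi)$ is an isometry on~$\cS$, and
$\sigma=J\omega_0J^\dagger$. It follows that
\[
\dim\cK=\dim\cS\le\lfloor q/p\rfloor\le r .
\]
Define a partial isometry~$U_0$ with initial space~$\C^p\otimes\cK$ by
$U_0(x\otimes J\phi)=V^\dagger(x\otimes\phi)$. On that space
$VU_0=\I\otimes J^\dagger$. Thus~$(U_0,\sigma)$ is a normal form, and
$D(U_0XU_0^\dagger)=\Tr_{\C^q}X$ for~$X$ supported there.

Let~$\Sigma$ be the following circuit on a message register~$\C^p$, a
register~$\C^q$, and the work register of~$V_D$. Apply~$V_D$, swap its
output~$\C^p$ with the message register, and apply~$V_D^\dagger$.
For~$x\in\C^p$ and~$\phi\in\cS$,
\[
\Sigma\,(x\otimes J\phi\otimes\ket0)
=\ket0\otimes V^\dagger(x\otimes\phi)\otimes\ket0 ,
\]
because~$x\otimes\phi$ lies in the range of~$V$. So~$\Sigma$
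implements~$(U_0,\sigma)$ exactly, which proves~(a).

\medskip\noindent\emph{A test for~$\cK$.}
It is not enough to check that a vector decodes to~$\ket0$, since~$D$
is unconstrained outside the support of the encoded states. We check in
addition that a random message can be inserted cleanly. Put
\[
N_j=V^\dagger(\ketbra j0\otimes\I)V,
\qquad M=\frac1p\sum_{j=0}^{p-1}N_j^\dagger N_j .
\]
Each~$N_j$ is a contraction and is isometric on~$\cK$.
Hence~$0\le M\le\I$, and~$M$ fixes every vector of~$\cK$. Furthermore,
\begin{equation}
\label{eqn-trace}
\Tr M\;\le\;\frac1p\sum_j\|V^\dagger(\ket j\otimes\I)\|_2^2
\;=\;\frac qp .
\end{equation}
The following circuit has block~$M$ and makes four calls to~$V_D$.
Prepare a maximally entangled state of the message register and a copy
of it. Apply~$\Sigma$, and flip a flag qubit unless the message
register and the work register of~$V_D$ are both~$\ket0$. Then
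undo~$\Sigma$ and the preparation. Repeating this with fresh work
registers gives block~$M^\ell$ with~$4\ell$ calls.

There is also a standard circuit with block~$\sigma$ and two calls
to~$V_E$~\cite[Lemma~45]{GSLW}. It prepares a purification of~$\sigma$,
swaps the $\C^q$ part with the input, and undoes the preparation.

\medskip\noindent\emph{Projecting to~$r$ dimensions.}
Put~$\delta=\varepsilon/34$. The seed is a Haar-random unitary~$W$
on~$\C^q$, and~$R$ consists of its first~$r$ rows. We choose~$g$ to be
either~$M^\ell$ or~$\sigma$. Following the circuit for~$g$ by~$W$, and
taking~$\C^r\subseteq\C^q$ as the output space, gives a circuit with
block~$B=Rg$. We claim that with the choices below,
\begin{equation}
\label{eqn-leak}
\Ex\Tr\bigl(\sigma\,t(t+B^\dagger B)^{-1}\bigr)\;\le\;7\delta .
\end{equation}

Suppose first that~$r\ge(1-\delta)q/p$. Take
\[
g=M^\ell,\quad
\ell=1+\lceil\delta^{-1}\ln(1/\delta)\rceil,\quad
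t=\delta^2r/q,\quad
b=\min\{q,\lfloor r/(1-\delta)^2\rfloor\}.
\]
Order an eigenbasis of~$M$ by decreasing eigenvalue, starting with an
eigenbasis of~$\sigma$ in~$\cK$. Equation~(\ref{eqn-trace}) gives
$\Tr M\le r/(1-\delta)$, so all eigenvalues of~$M$ after the $b$th are
at most~$1-\delta$. Therefore
\[
\sum_{j>b}g_j^2\;\le\;(1-\delta)^{2\ell-1}\Tr M\;\le\;\delta^2r .
\]
Also~$(b-r)/b\le2\delta$. For each basis vector in~$\cK$,
Lemma~\ref{lem-random} with~$\tau=2\delta^2r$ gives the bound
$\delta^2+2\delta+3\sqrt2\,\delta\le7\delta$. This proves
Equation~(\ref{eqn-leak}).

In the remaining case~$r<(1-\delta)q/p<(1-\delta)(r+1)$,
so~$r<1/\delta$. Take
\[
g=\sigma,\qquad t=\delta^8r/q,\qquad b=r,\qquad \tau=\delta^8r,
\]
and list the at most~$r$ nonzero eigenvalues of~$\sigma$ first. The
expectation in Lemma~\ref{lem-random} is at most
$\min\{1,4\delta^4/g_i^2\}\le2\delta^2/g_i$. Summing with weights~$g_i$
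gives at most~$2\delta^2r\le2\delta$, and Equation~(\ref{eqn-leak})
follows again.

\medskip\noindent\emph{The normal form and its circuit.}
Apply Lemma~\ref{lem-svt} to the circuit with block~$B$. Call the
resulting circuit~$\cC_1$ and its block~$Y:\C^q\to\C^r$.
For~$s\in[0,1]$ we have $1-h(s)^2\le2\delta+2t/(t+s^2)$. Hence
\begin{equation}
\label{eqn-loss}
\Ex\Tr\bigl(\sigma(\I-Y^\dagger Y)\bigr)\;\le\;16\delta .
\end{equation}
Let~$Y_0$ be the restriction of~$Y$ to~$\cK$. Since~$\dim\cK\le r$,
there is a polar decomposition~$Y_0=\widehat Y|Y_0|$ in
which~$\widehat Y:\cK\to\C^r$ is an isometry. Set
\[
\omega=\widehat Y\sigma\widehat Y^\dagger,\qquad
U=U_0(\I\otimes\widehat Y^\dagger).
\]
For every seed this is a normal form with ancilla dimension~$r$, and it
inherits the identity for~$D$ from~$U_0$.

Consider any unit vector whose reduced state on~$\C^q$ is~$\sigma$. The
squared distance between its image under~$\cC_1$ and its image
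under~$\widehat Y$, the latter with clean work space, equals
\[
2-2\Tr(\sigma|Y_0|)\;\le\;2\Tr\bigl(\sigma(\I-Y^\dagger Y)\bigr).
\]
Our circuit runs~$\cC_1$ backwards on the ancilla and then
applies~$\Sigma$, with a separate work register. Both steps are
unitary, and~$\Sigma$ is exact on~$\C^p\otimes\cK$. So the same
quantity bounds the error in Equation~(\ref{eqn-error}), and the mean
error is at most~$32\delta$. The number of calls is
\[
4\ell\kappa=O\bigl(\sqrt{q/r}\,\delta^{-2}\log^2(1/\delta)\bigr)
\quad\text{or}\quad
2\kappa=O\bigl(\sqrt{q/r}\,\delta^{-4}\log(1/\delta)\bigr)
\]
in the two cases, respectively. This proves the general bound and~(b).

For~(c), note that~$r\ge q/p$, and that every fixed operation other
than~$W$ has a circuit of the stated size. The operator~$Y^\dagger Y$
is a polynomial of degree~$\kappa$ in~$B^\dagger B$. Its coefficients
are bounded by~$2^{O(\kappa)}$, since~$|h|\le1$ on~$[-1,1]$. The trace
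in Equation~(\ref{eqn-loss}) is thus a combination of monomials of
equal degree, at most~$\kappa$, in the entries of~$W$ and
of~$\overline W$. The absolute values of the coefficients sum
to~$q^{O(\kappa)}$. Random circuits with
$\mathrm{poly}(\log q,\kappa,\log(1/\eta))$ gates reproduce the Haar
mean of every such monomial to within~$\eta$~\cite{BHH}. We draw~$W$
from this distribution, with~$\eta=\delta q^{-O(\kappa)}$. The bound in
Equation~(\ref{eqn-loss}) becomes~$17\delta$, and the mean error is at
most~$34\delta=\varepsilon$.
\end{proof}

The proof shows that the whole difficulty lies in compressing the
ancilla. We now show that the cost of doing so cannot be avoided. In
the statement below~$d>q/2$, so part~(a) matches
Theorem~\ref{thm-main} for every fixed~$\varepsilon>0$.

\begin{theorem}
\label{thm-lower}
Let~$2\le p\le q$, $m=\lfloor q/p\rfloor$ and~$d=pm$. There is a family
of invertible operations~$E_G:\Lin(\C^p)\to\Lin(\C^q)$, with inverses
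and black boxes, for which the following holds. Suppose that a
randomized circuit with at most~$T$ calls implements, for every~$G$, a
normal form for~$E_G$ with ancilla dimension~$r$ and mean error at
most~$\varepsilon\le1$. The normal form may depend on~$G$ and the seed.
Then:
\begin{enumerate}
\item[(a)] $2T+1\ge(1-\varepsilon/2)\sqrt{d/r}$.
\item[(b)] If~$p$ is a prime power and~$\varepsilon=0$, then~$r\ge d$.
\item[(c)] If~$r=m\ge2$ and~$\varepsilon\le1/4$, then
$2T+1\ge\sqrt p/4$, even if the work space need not be restored. By
this we mean that~$\cW=\C^q\otimes\cG$, and that~$\Iout$ in
Equation~(\ref{eqn-error}) is replaced by~$\I\otimes\ket\gamma$, for a
unit vector~$\gamma\in\cG$ that may depend on~$G$ and the seed.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify~$\C^d$ with~$\C^p\otimes\C^m$ and regard it as a subspace
of~$\C^q$. Extend each~$G\in\Un(d)$ by the identity on the orthogonal
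complement. Let~$F$ be the unitary on~$\C^p\otimes\C^q$ that swaps the
two factors~$\C^p$ of~$\C^p\otimes\C^d$ and fixes the complement of
this subspace. Put
\[
S_G=(\I\otimes G)\,F\,(\I\otimes G^\dagger),\qquad
E_G(\rho)=G\Bigl(\rho\otimes\frac{\I_m}m\Bigr)G^\dagger .
\]
The box~$V_D$ is~$S_G$, with the first register as both work register
and output. The box~$V_E$ prepares a purification of~$\I_d/d$ by a
fixed unitary, applies~$S_G$ to the message and this state, and outputs
the second register. These boxes implement~$E_G$ and an inverse~$D_G$.
A call uses~$G$ once and~$G^\dagger$ once; in a controlled call, only
the fixed unitaries need the control. The boxes have the symmetry
\begin{equation}
\label{eqn-sym}
S_{G(\I\otimes v)}=S_G\qquad\text{for all }v\in\Un(m).
\end{equation}

Fix the seed, and let~$X(G)$ be the block of the circuit.
Let~$P:\C^q\to\C^m$ be the adjoint of the
isometry~$\phi\mapsto\ket0\otimes\phi$. Define the~$m\times r$
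contraction
\[
y(G)=P\,G^\dagger X(G)\,(\ket0\otimes\I_r).
\]
Let~$(U,\omega)$ be a normal form for~$E_G$. Evaluating
Equation~(\ref{eqn-form}) at~$\density0$ shows that
$U(\ket0\otimes\I_r)=GP^\dagger y_0$ for a matrix~$y_0$ with
$y_0y_0^\dagger=\I_m$ and~$y_0^\dagger y_0=m\omega$. In
Equation~(\ref{eqn-error}), take~$\psi$ to be~$\ket0$ tensored with a
purification of~$\omega$. This shows that the error~$e$ is at least
$2-(2/m)\operatorname{Re}\Tr(y_0^\dagger y(G))$. By the Cauchy--Schwarz
inequality,
\begin{equation}
\label{eqn-large}
\|y(G)\|_2\;\ge\;(1-e/2)\sqrt m .
\end{equation}

\medskip\noindent\emph{Part (a).}
Let~$H$ run over a Hilbert--Schmidt orthonormal basis of the
Hermitian~$d\times d$ matrices. Write~$\partial_Hf(G)$ for the
derivative of~$f(\exp(\ii sH)G)$ at~$s=0$. For Haar-random~$G$ and a
smooth matrix-valued function~$f$, the Poincar\'e inequality states that
\begin{equation}
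\label{eqn-poincare}
\Ex\|f\|_2^2-\|\Ex f\|_2^2\;\le\;\frac1d\,\Ex\sum_H\|\partial_Hf\|_2^2 .
\end{equation}
Indeed, on the representation with highest weight
$\lambda_1\ge\dots\ge\lambda_d$, the operator~$-\sum_H\partial_H^2$ has
eigenvalue $\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)$. This is
at least~$d$ unless~$\lambda=0$.

The product defining~$y(G)$ contains at most~$2T+1$ factors~$G$
or~$G^\dagger$. So~$\partial_Hy$ is a sum of at most~$2T+1$ terms
$L(H\otimes\I)L'$, where~$L,L'$ are contractions independent of~$H$.
The matrix~$L$ has~$m$ rows and~$L'$ has~$r$ columns. The identity
$\sum_H(H\otimes\I)Z(H\otimes\I)=\I\otimes\Tr_{\C^d}Z$ gives
\begin{align*}
\sum_H\|L(H\otimes\I)L'\|_2^2
&=\Tr\bigl[\Tr_{\C^d}(L^\dagger L)\,\Tr_{\C^d}(L'L'^\dagger)\bigr]\\
&\le\|L\|_2^2\,\|L'\|_2^2\;\le\;mr .
\end{align*}
By the triangle inequality,
\begin{equation}
\label{eqn-gradient}
\sum_H\|\partial_Hy\|_2^2\;\le\;(2T+1)^2mr .
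\end{equation}
Equation~(\ref{eqn-sym}) implies~$y(G(\I\otimes v))=v^\dagger y(G)$,
so~$\Ex y=0$. Equation~(\ref{eqn-poincare}) now gives
$\Ex\|y\|_2^2\le(2T+1)^2mr/d$ for every seed. Averaging
Equation~(\ref{eqn-large}) over the seed and~$G$ proves~(a).

\medskip\noindent\emph{Part (b).}
We always have~$\|y\|_2\le\sqrt m$. If~$\varepsilon=0$, then
Equation~(\ref{eqn-large}) and Fubini's theorem give a seed for which
equality holds for almost all~$G$. By continuity,
$y(G)y(G)^\dagger=\I_m$ for all~$G$.

Restrict to~$G=\sum_iG_i\otimes\density i$, with~$m$
unitaries~$G_i\in\Un(p)$. The vectors~$y(G)^\dagger\ket i$ are
orthonormal in~$\C^r$. By Equation~(\ref{eqn-sym}), multiplying~$G_i$
by a phase multiplies the $i$th vector by that phase and leaves the
others unchanged. They therefore span~$m$ orthogonal line subbundles of
the trivial bundle of rank~$r$ over~$\PU(p)^m$. The $i$th is the
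pullback, from the $i$th factor, of the line bundle associated
with~$\Un(p)\to\PU(p)$.

Let~$u$ be the first Chern class of that line bundle, reduced modulo
the prime dividing~$p$. It is known that~$u^{p-1}\ne0$
and~$u^p=0$~\cite{BB}. The orthogonal complement of our~$m$ subbundles
has rank~$r-m$ and total Chern class~$\prod_i(1+u_i)^{-1}$, where~$u_i$
is the pullback of~$u$ from the $i$th factor. Its Chern class of
index~$m(p-1)$ is~$\pm\prod_iu_i^{p-1}$, which is nonzero by the
K\"unneth formula. Hence~$r-m\ge m(p-1)$, that is,~$r\ge d$.

\medskip\noindent\emph{Part (c).}
For a unit vector~$a\in\cG$, define~$y_a(G)$ as we defined~$y(G)$,
using~$\I\otimes\ket a$ for~$\Iout$. Regard these~$m\times m$ matrices
as vectors in~$\C^m\otimes\C^m$, and put
\[
Q(G)=\sum_a\density{y_a(G)},
\]
where~$a$ runs over an orthonormal basis of~$\cG$. The operator~$Q$
does not depend on the basis, and~$\sum_ay_a^\dagger y_a\le\I_m$.
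Equation~(\ref{eqn-large}) applies to~$y_\gamma$, and
$\|Q\|_2\ge\|y_\gamma\|_2^2$. By Jensen's inequality, the mean
of~$\|Q\|_2^2$ over the seed and~$G$ is at
least~$(1-\varepsilon/2)^4m^2$.

Fix the seed again. By Equation~(\ref{eqn-sym}), $\Ex Q$ is invariant
under unitary conjugation of the first factor. So
$\Ex Q=(\I_m/m)\otimes Z$ with~$0\le Z\le\I_m$, and
$\|\Ex Q\|_2^2\le1$.

To bound the derivative at a given~$G$, use the Schmidt decomposition
to choose the basis of~$\cG$ so that the~$y_a(G)$ are mutually
orthogonal. Hold this basis fixed while differentiating.
Equation~(\ref{eqn-gradient}) applies to each~$y_a$, and
$\sum_a\|y_a\|_2^2\le m$. Therefore
\[
\sum_H\|\partial_HQ\|_2^2
\;\le\;4\sum_a\|y_a\|_2^2\sum_H\|\partial_Hy_a\|_2^2
\;\le\;4(2T+1)^2m^3 .
\]
Apply Equation~(\ref{eqn-poincare}) to~$Q$, average over the seed, and
divide by~$m^2$. We obtain
\[
\frac{4(2T+1)^2}{p}\;\ge\;(1-\varepsilon/2)^4-\frac1{m^2}
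\;\ge\;\Bigl(\frac78\Bigr)^4-\frac14\;>\;\frac14 ,
\]
which proves~(c).
\end{proof}

\section{Efficient encryption of quantum states}
\label{sec-encryption}

An encryption scheme with $n$-qubit messages and $N$-qubit ciphertexts
consists of a distribution on classical keys~$k$ and quantum
operations~$E_k,D_k$ such that~$D_kE_k$ is the identity. It is
\emph{perfectly secret} if the average of~$E_k(\rho)$ over the key does
not depend on~$\rho$. Perfect secrecy requires~$2n$ bits of
key~\cite{AMTW,NS}.

We may \emph{pad} the ciphertext with~$s$ qubits in the state~$\ket0$.
This affects neither the key nor the secrecy of the scheme. A normal
form for~$E_k$ with ancilla dimension~$2^{N-n+s}$ amounts to a
state~$\omega_k$ and a unitary~$U_k$ on~$N+s$ qubits such that
\[
E_k(\rho)\otimes\density0^{\otimes s}
\;=\;U_k(\rho\otimes\omega_k)U_k^\dagger .
\]
A \emph{black-box conversion with padding~$s$} is a randomized circuit
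that implements such a normal form, in the sense of
Equation~(\ref{eqn-error}), for every scheme and every key. It is
given~$k$, and may call the unitary circuits for encryption and
decryption on any keys, including superpositions of keys.

Theorem~\ref{thm-main} provides such conversions. The next lemma shows
that perfect secrecy does not make the task easier.

\begin{lemma}
\label{lem-scheme}
Let~$1\le n\le N$, $p=2^n$ and~$q=2^N$. There is a family of perfectly
secret schemes with a uniform $2n$-bit key, indexed by~$G\in\Un(q)$,
with the following property. A circuit implementing normal forms for
these schemes at any one fixed key yields a circuit implementing normal
forms for the operations~$E_G$ of Theorem~\ref{thm-lower}, with the
same ancilla dimension, number of calls, and error.
\end{lemma}

\begin{proof}
Let~$P_k$ run over the~$4^n$ Pauli operators. Encrypt~$\rho$ as
$E_G(P_k\rho P_k^\dagger)$, and decrypt by applying~$D_G$ and then
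undoing~$P_k$. The average of~$P_k\rho P_k^\dagger$ is~$\I_p/p$, so the
average ciphertext is~$\I_q/q$. A call to this scheme consists of one
call to a box for~$E_G$ or~$D_G$ and a Pauli operator controlled by the
key register. If~$(U_k,\omega_k)$ is a normal form at key~$k$, then
$(U_k(P_k^\dagger\otimes\I),\omega_k)$ is a normal form for~$E_G$.
Preceding the circuit by~$P_k^\dagger$ implements it with the same
error.
\end{proof}

We now combine the lemma with Theorems~\ref{thm-main}
and~\ref{thm-lower}, taking~$r=2^{N-n+s}$.

\begin{theorem}
\label{thm-encryption}
Let~$1\le n\le N$, $0\le s\le n$ and~$0<\varepsilon\le1$. There is a
black-box conversion with padding~$s$ and mean error at
most~$\varepsilon$ that makes
\[
O\bigl(2^{(n-s)/2}\,\varepsilon^{-2}\log^2(2/\varepsilon)\bigr)
\]
calls. Its gate count is polynomial in this number and the width of the
decryption circuit. Conversely, every such conversion with at most~$T$
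calls satisfies
\[
2T+1\;\ge\;(1-\varepsilon/2)\,2^{(n-s)/2}.
\]
A conversion with error zero exists if and only if~$s=n$, and then two
calls suffice. Both negative statements hold even for conversions that
are required to work only on perfectly secret schemes with a uniform
$2n$-bit key.
\end{theorem}

Suppose that the circuits of a scheme have size polynomial in a
security parameter~$\lambda$. Theorem~\ref{thm-encryption} says that a
black-box conversion of polynomial size and inverse polynomial error
exists precisely when~$n-s=O(\log\lambda)$. So every efficient scheme
has an exact and efficient normal form after padding with~$n$ qubits.
For messages of logarithmic length, no padding is needed if inverse
polynomial error is acceptable. For messages of superlogarithmic length
and no padding, a general proof of efficiency would have to use more
than black-box access to encryption and decryption.

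\end{document}
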